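# How Many Basis Functions Does a Finite Memory Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-memory methods for partially observed Markov decision processes (POMDPs) use linear function approximation to avoid a table that is exponential in the window length $N$. Their error bounds are useful only if the basis fits the value function. We ask how many basis functions guarantee a fit of accuracy $\epsilon$ when the basis is chosen before the model is known. For fixed state, observation and action spaces, a number polynomial in $N$ and $\log(1/\epsilon)$ suffices for all POMDPs at once, without filter stability. For mixing models and any fixed finite-memory policy, we find the exact order $\Theta(\log^q(1/\epsilon))$, where $q$ counts the parameters of the filter. TD(0) attains accuracy $O(\epsilon)$ with such a basis. Bases obtained by discretization must be much larger in both settings.

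## I. Introduction

A window of the last $N$ observations and actions can stand in for the state of a POMDP, but it takes exponentially many values. Kara [1] therefore combines the window with linear function approximation. The error of the learned value is bounded there by a filter stability term plus a multiple of $\lambda$, the uniform distance from the value function to the span of the basis. That value function depends on a model which the learner does not know. It is thus unclear whether any basis much smaller than the full table can guarantee that $\lambda$ is small.

Finite-window approximations are analyzed under filter stability in [2], [3], [4]. With exponential stability, accuracy $\epsilon$ calls for $N$ of order $\log(1/\epsilon)$, and the table is polynomial in $1/\epsilon$. The paper [5] extends [1] to general non-Markov processes and again takes the basis as given. Memory traces [6] replace the window by an exponential moving average, and the bounds obtained for Lipschitz functions of the trace are also polynomial in $1/\epsilon$. Much smaller model-independent bases are known for certain linear systems with real spectrum [7], [8]. In particular, [8] studies a Kolmogorov width of Kalman filters. We know of no corresponding result for POMDPs, whose filters are nonlinear.

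In this paper, we study the least size of a basis that serves a whole class of POMDPs with $n$ hidden states. Write $\ell=\log(1/\epsilon)$ and

$$p=|\mathbb U|\,n(n-1)+n(|\mathbb Y|-1),\qquad q=p-\max(|\mathbb Y|-n,0).$$

Thus $p$ is the number of free model parameters. The results for policy evaluation are as follows, where $\rho$ is the mixing rate.

| Models | Best basis | Best discretization |
|---|---|---|
| All POMDPs | at most $(N+\ell)^{O(1)}$ | at least $2^{\lfloor\sqrt N\rfloor}$, for $n\ge3$ |
| Mixing POMDPs, fixed policy | $\Theta(\ell^{\,q})$ | $\epsilon^{-\kappa+o(1)}$ |

Here $\kappa=\log(|\mathbb Y||\mathbb U|)/\log(1/\rho)$ is the exponent of the plain window table. For example, with two states, two observations, two actions and $\rho=0.9$, the second row compares $\log^6(1/\epsilon)$ with about $\epsilon^{-13}$.

The main step is the lower bound of order $\ell^q$. Differences of values at suitable windows behave like monomials in eigenvalue ratios of the filter matrices, and we prove that $q$ of these ratios can be varied independently.

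Several tools are borrowed. The use of Zariski closures to study spectra of matrix products follows [9], [10]. Analyticity of a mixing filter in its parameters is due to Han and Marcus [11], and the passage from analyticity to small widths is standard [12]. The hyperplane count in Section III-A is the one behind the polynomial bound on the number of maximum a posteriori inference functions [13]. We extend it to approximate the posterior itself.

### A. Partially observed Markov decision processes

The state space is $\mathbb X=\{1,\dots,n\}$. The observation space $\mathbb Y$ and the action space $\mathbb U$ are finite, and all three sets have at least two elements. A *model* is a pair $\vartheta=(\mathcal T,O)$, with $X_{t+1}\sim\mathcal T(\cdot|X_t,U_t)$ and $Y_t\sim O(\cdot|X_t)$. By deleting one entry from each probability vector, we regard the set of models as a compact subset of $\mathbb R^p$. Costs $c(x,u)$ satisfy $\|c\|_\infty\le1$, and the discount factor is $\beta\in(0,1)$.

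Throughout, $N\ge2$ and $0<\epsilon\le1/3$. Constants $C$ may depend on $n,|\mathbb Y|,|\mathbb U|,\beta$ and on the numbers $\rho,\delta$ introduced below. They do not depend on $N$, on $\epsilon$ or, unless stated, on the policy.

## II. Finite-Memory Variables and Universal Bases

### A. The value of a window

A *letter* $a=(u,y)$ is an action followed by an observation. Put

$$T_u(x,x')=\mathcal T(x'|x,u),\qquad D_y=\operatorname{diag}(O(y|x))_{x},\qquad G_a=T_uD_y .$$

For a word $w=a_1\cdots a_k$ let $G_w=G_{a_1}\cdots G_{a_k}$. The word updates a belief $b$, written as a row vector, to

$$\Psi_w(b)=bG_w/(bG_w\mathbf 1).$$

A *window* is $h=(y_0,a_1,\dots,a_N)$, and $\mathbb H_N$ is the set of windows. If the state at the start of the window has prior $\mu$, the posterior at its end is

$$b^\mu(h)=\frac{\mu D_{y_0}G_{a_1}\cdots G_{a_N}}{\mu D_{y_0}G_{a_1}\cdots G_{a_N}\mathbf 1}.\tag{1}$$

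We call $h$ *feasible* if the denominator is positive.

A finite-memory policy is a kernel $\gamma(u|h)$ applied to the sliding window. It has *memory $M$* if it uses only the last $M+1$ observations and the last $M$ actions. We allow any $M\le N$. Let $V(x,h)$ be its expected discounted cost from state $x$ and window $h$. Its value in the POMDP is

$$J_\beta(\mu,h,\gamma)=\sum_x b^\mu_x(h)\,V(x,h).\tag{2}$$

### B. Universal bases

Let $\mathcal M$ be a set of models. A linear space $\mathcal V$ of real functions on $\mathbb H_N$ is *$\epsilon$-universal* for $(\mathcal M,\gamma)$ if, for every model in $\mathcal M$, every prior and every cost, some $f\in\mathcal V$ satisfies

$$|J_\beta(\mu,h,\gamma)-f(h)|\le\epsilon\quad\text{for all feasible }h.$$

We write $d_N(\epsilon;\mathcal M,\gamma)$ for the least dimension of such a space. The space may depend on the policy, which is known to the learner. The set of all models is denoted by $\mathcal M_{\rm all}$.

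Our lower bounds use the shaping costs of [14], whose value does not depend on the policy.

**Lemma 1.** *Let $\|g\|_\infty\le1/2$ and $c(x,u)=g(x)-\beta(T_ug)(x)$. Then every admissible policy has value $b^\mu(h)g$.*

*Proof.* We have $\|c\|_\infty\le1$ and $E[c(X_t,U_t)]=E[g(X_t)-\beta g(X_{t+1})]$. The discounted sum telescopes. ∎

Our upper bounds use the next two lemmas.

**Lemma 2.** *Let $\Theta\subset\mathbb R^k$ be compact. Suppose that for every $h$ the function $F(\cdot,h)$ is real on $\Theta$, and is holomorphic and bounded by $B$ on the complex $r$-neighborhood of $\Theta$ in the maximum norm. Then a space of dimension at most $C(\Theta,r,B)\ell^k$ approximates every $F(\vartheta,\cdot)$, $\vartheta\in\Theta$, uniformly within $\epsilon$.*

*Proof.* Cover $\Theta$ by finitely many cubes of half-side $r/4$ centered in $\Theta$, and expand $F(\cdot,h)$ at each center. By Cauchy's estimate, the term with multi-index $\alpha$ is at most $B2^{-|\alpha|}$ on the cube. The terms with $\max_i\alpha_i>j$ therefore sum to at most $Bk2^{k-j}$. Take $j=O(\ell)$, and use the real parts of the remaining Taylor coefficients as basis functions of $h$. ∎

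**Lemma 3.** *The map $\vartheta\mapsto V(x,h)$ is holomorphic and bounded by $(1-\sqrt\beta)^{-1}$ on a complex neighborhood of $\mathcal M_{\rm all}$. The neighborhood does not depend on $N,x,h,c$ or the policy. The same holds for policies with unlimited memory.*

*Proof.* Choose the neighborhood so that the absolute row sums of $\mathcal T$ and $O$ are at most $\beta^{-1/4}$. The discounted cost at time $t$, written as a sum over trajectories, is a polynomial in $\vartheta$ of modulus at most $\beta^t\beta^{-t/2}$. These polynomials are uniformly summable. ∎

Values are linear in the cost. When applying Lemma 2 to them, it therefore suffices to treat the $n|\mathbb U|$ indicator costs with accuracy $\epsilon/(n|\mathbb U|)$.

### C. Mixing models

Fix $\rho\in(0,1)$ and $0<\delta\le(1-\rho)/(2\max(n,|\mathbb Y|))$. Let $\mathcal M_\rho$ be the set of models that satisfy the following condition.

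**Assumption 1.** *All entries of $\mathcal T$ and $O$ are at least $\delta$, and*
$$\mathcal T(x'|x,u)\le\frac{1+\rho}{1-\rho}\,\mathcal T(x'|\bar x,u)\quad\text{for all }x,\bar x,x',u.$$

The set $\mathcal M_\rho$ is compact, and the model with uniform rows lies in its interior.

**Proposition 1.** *There is $C_0\ge1$ such that, for all models in $\mathcal M_\rho$, words $w$ and beliefs $b,b'$,*
$$\|\Psi_w(b)-\Psi_w(b')\|_1\le C_0\rho^{|w|}\|b-b'\|_1 .$$

*Proof.* By Birkhoff's theorem [15], a positive matrix whose cross ratios are at most $e^\Delta$ contracts Hilbert's projective metric by the factor $\tanh(\Delta/4)$. For $G_a$ we can take $\Delta=2\log\frac{1+\rho}{1-\rho}$, which gives the factor $\rho$. The first update is uniformly Lipschitz and takes values in the beliefs with entries at least $\delta^2$. On that set Hilbert's metric is equivalent to the $\ell_1$ distance. ∎

Let $N_0$ be the least integer with $C_0\rho^{N_0}\le(1-\beta)\epsilon/4$. Then $N_0=\ell/\log(1/\rho)+O(1)$. Changing the belief held $N_0$ or more letters ago changes (2) by at most $\epsilon/2$.

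## III. Policy Evaluation

### A. A polynomial basis for all models

We first make no stability, positivity or observability assumption. Let $P=n+n^2|\mathbb U|+n|\mathbb Y|$ be the number of entries of $(\mu,\mathcal T,O)$.

**Theorem 1.** *For every finite-memory policy,*
$$d_N(\epsilon;\mathcal M_{\rm all},\gamma)\le C\,(N+\ell)^{P^2+3P}.$$

*Proof.* It suffices to reach accuracy $C\epsilon$. We first approximate the posterior.

Formula (1) makes sense for arbitrary positive entries, whether or not they are normalized. Let $\omega\in\mathbb R^P$ be the vector of their logarithms. Given $h$, each of the $n^{N+1}$ hidden paths has weight $e^{\langle\alpha,\omega\rangle}$ for some $\alpha\in\{0,\dots,N+1\}^P$. The posterior $b_x(h)$ is the fraction of the total weight carried by paths that end at $x$.

Let $L=\lceil(N+1)\log n+\ell\rceil$, and consider the hyperplanes

$$\langle v,\omega\rangle=j/4,\qquad 0\ne v\in\{-N-1,\dots,N+1\}^P,\quad j\in\mathbb Z,\ |j|\le4L.\tag{3}$$

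An arrangement of $K$ hyperplanes in $\mathbb R^P$ has at most $(K+1)^P$ open cells. Hence (3) has at most $C(N+\ell)^{P^2+P}$ open cells.

Fix a cell and a point $\omega^0$ in it. Given $h$, let $\alpha^*$ be the exponent of a heaviest path at $\omega^0$. Keep the paths with $\langle\alpha^*-\alpha,\omega^0\rangle<L$, and discard the others. For every $\omega$ in the cell:

- Each discarded path has $\langle\alpha^*-\alpha,\omega\rangle>L$. Their total posterior mass is thus at most $n^{N+1}e^{-L}\le\epsilon$.
- For each kept path $i$, the number $\Delta_i=\langle\alpha_i-\alpha^*,\omega-\omega^0\rangle$ satisfies $|\Delta_i|\le1/4$.

Let $\nu_i$ be the normalized weights of the kept paths at $\omega^0$, and set

$$F(z)=\frac{\sum_{i\text{ ends at }x}\nu_ie^{z\Delta_i}}{\sum_i\nu_ie^{z\Delta_i}}.$$

Then $F(1)$ is within $\epsilon$ of $b_x(h)$ at $\omega$. For $|z|\le2$, the numerator has modulus at most $e^{1/2}$ and the denominator has modulus at least $2-e^{1/2}$, so $|F(z)|\le5$. The Taylor polynomial of $F$ of degree $k$ is therefore within $5\cdot2^{-k}$ of $F$ at $z=1$.

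Its value at $z=1$ is a polynomial of degree at most $k$ in $\omega-\omega^0$, with coefficients that depend only on the cell, on $x$ and on $h$. Take $k=O(\ell)$, and let $\mathcal V_1$ be spanned by all these coefficients, viewed as functions of $h$. Then $\dim\mathcal V_1\le C(N+\ell)^{P^2+2P}$, and $\mathcal V_1$ approximates $b_x$ within $2\epsilon$ whenever $\omega$ avoids (3).

Every $(\mu,\mathcal T,O)$, possibly with zero entries, is a limit of positive arrays whose logarithms avoid (3). Along such a sequence, (1) converges on the finite set of feasible windows. So $\mathcal V_1$ approximates every posterior within $3\epsilon$.

By Lemmas 2 and 3, a space $\mathcal V_2$ of dimension at most $C\ell^p$ approximates every $V(x,\cdot)$ within $\epsilon$. By (2), the products of elements of $\mathcal V_1$ and $\mathcal V_2$ span a $C\epsilon$-universal space. Since $p\le P$, the bound follows. ∎

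### B. The exact order for mixing models

The following is our main result.

**Theorem 2.** *Let $N\ge N_0$. For every finite-memory policy,*
$$C^{-1}\ell^{\,q}\le d_N(\epsilon;\mathcal M_\rho,\gamma)\le C\,\ell^{\,p}.$$
*If the policy has memory $M$, the upper bound improves to $C_M\ell^{\,q}$.*

The order is therefore exactly $\ell^q$ for each fixed policy. If $|\mathbb Y|\le n$, then $p=q$, and this holds uniformly over all policies, including those that use the whole window. If $|\mathbb Y|>n$ and the memory of the policy grows, we only locate the exponent between $q$ and $p$.

*Proof of the upper bounds.* Let $\bar b(h)=\Psi_{a_1\cdots a_N}(\mathbf 1^\intercal/n)$. Since $N\ge N_0$, replacing $b^\mu$ by $\bar b$ in (2) changes the value by at most $\epsilon/2$. As in [11], we show that $\bar b(h)$ is holomorphic and bounded on a complex neighborhood of $\mathcal M_\rho$, uniformly in $N$ and $h$.

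We work on the complex hyperplane $b\mathbf 1=1$. Choose $L$ with $2C_0\rho^L\le1/4$. By Proposition 1, for $|w|=L$ the derivative of $\Psi_w$ in $b$ has complex $\ell_1$ operator norm at most $1/4$ at real beliefs and models. There are finitely many words of length at most $L$, and their denominators $bG_w\mathbf 1$ are positive on the compact set $\mathcal P(\mathbb X)\times\mathcal M_\rho$. Hence there are $r>0$ and $B\ge1$ such that, when $b$ and $\vartheta$ are each within $r$ of a point of this set:

- for $|w|\le L$, the map $\Psi_w$ is holomorphic, and both $\Psi_w$ and its derivative in $\vartheta$ are bounded by $B$;
- for $|w|=L$, the derivative in $b$ has norm at most $1/2$.

Let a complex $\vartheta$ be at distance less than $r/(2B)$ from a model $\vartheta'\in\mathcal M_\rho$. Let $e_j$ be the distance between the two filters after $jL$ letters. Then $e_0=0$, and $e_j<r$ implies $e_{j+1}<e_j/2+r/2<r$. The last, incomplete block is bounded by $B$. This proves the claim.

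Lemmas 2 and 3, applied to $\sum_x\bar b_x(h)V(x,h)$, now give the bound $C\ell^p$.

It remains to treat $|\mathbb Y|>n$ and memory $M$. The filter does not change when $D_y$ is replaced by $D_y/O(y|1)$. It is thus a function of $\mathcal T$ and of the ratios $O(y|x)/O(y|1)$, $x\ge2$. These are $|\mathbb U|n(n-1)+(n-1)|\mathbb Y|=q$ coordinates. The argument above applies in these coordinates, so $C\ell^q$ functions approximate $\bar b$. Each $V(x,\cdot)$ depends only on the last $M+1$ observations and $M$ actions. Multiplying by the indicators of those variables gives the bound $C_M\ell^q$. ∎

The basis consists of parameter derivatives at finitely many reference models. For a given model and cost, a single $f$ in its span works for all priors.

*Remark.* The constant $\lambda$ of [1] refers to the value $J^N_\beta(\cdot,\gamma)$ in the window model with a frozen prior $\mu$. The function $J_\beta(\mu,\cdot,\gamma)$ satisfies the Bellman equation of that model, except that the prior is updated in the continuation term. The residual is at most $\beta\epsilon/2$, so the two values differ by at most $\beta\epsilon/(2(1-\beta))$. The basis above therefore gives $\lambda\le\epsilon/(1-\beta)$ throughout $\mathcal M_\rho$.

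### C. The lower bound

Choose a model $\vartheta_0$ in the interior of $\mathcal M_\rho$ with the following properties.

1. All $2\times2$ minors of each $T_u$ are positive, and $r_x:=O(2|x)/O(1|x)$ is strictly increasing in $x$.
2. Each $T_u$ is invertible, and $O$ has rank $\min(n,|\mathbb Y|)$.
3. No nonzero $k\in\mathbb Z^n$ satisfies $\prod_xr_x^{k_x}=1$.
4. If $(T_1-T_2)v$ is a constant vector, then $v$ is constant.

Property 1 defines a nonempty open subset of $\mathcal M_\rho$. Indeed, take $T_u(x,x')$ proportional to $e^{sxx'}$ with small $s>0$, and perturb the uniform channel. Properties 2–4 exclude only countably many proper algebraic subsets. For property 4, note that $T_1-T_2$ induces a map on $\mathbb R^n/\mathbb R\mathbf 1$, and this map ranges over an open set of linear maps. So $\vartheta_0$ exists.

Write $\Lambda^2G$ for the matrix of $2\times2$ minors of $G$. It is multiplicative in $G$, and its eigenvalues are the products of pairs of eigenvalues of $G$. Near $\vartheta_0$, both $G_w$ and $\Lambda^2G_w$ are positive for every nonempty word $w$. By the Perron–Frobenius theorem, the two eigenvalues of $G_w$ of largest modulus are simple and satisfy $\lambda_1>\lambda_2>0$. The ratio

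$$\varrho_w(\vartheta)=\lambda_2(G_w)/\lambda_1(G_w)\in(0,1)$$

is therefore smooth near $\vartheta_0$. It is the rate at which the filter forgets along repetitions of $w$.

**Lemma 4.** *The differentials of the functions $\varrho_w$ at $\vartheta_0$ span a space of dimension at least $q$.*

The proof uses the following standard facts about complex linear algebraic groups and Lie algebras [16].

- The Zariski closure of a nonempty subsemigroup is a subgroup.
- A homomorphism has closed image, and maps the Lie algebra onto that of the image.
- A proper closed subgroup of the diagonal torus lies in the kernel of a nontrivial character.
- Every ideal of $\mathfrak{gl}_n$ contains $\mathfrak{sl}_n$ or consists of scalars, and every derivation of $\mathfrak{sl}_n$ is inner.

*Proof.* Take a tangent vector at $\vartheta_0$ along which every $\varrho_w$ has derivative zero, and denote derivatives along it by a dot. We show that such vectors form a space of dimension at most $p-q$.

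*Step 1: a polynomial identity.* For matrices $A,B$, let $\chi(\lambda)=\det(\lambda I-A)$ have roots $\lambda_1,\dots,\lambda_n$, and let $\dot\chi(\lambda)=\partial_t\det(\lambda I-A-tB)|_{t=0}$. Put

$$R(A,B)=\prod_{i\ne j}\big[\lambda_j\chi'(\lambda_j)\dot\chi(\lambda_i)-\lambda_i\chi'(\lambda_i)\dot\chi(\lambda_j)\big].$$

This is symmetric in the roots, so it is a polynomial in the entries of $A$ and $B$. A simple root has derivative $\dot\lambda_i=-\dot\chi(\lambda_i)/\chi'(\lambda_i)$. Hence the factor belonging to two simple nonzero roots vanishes exactly when $\dot\lambda_i/\lambda_i=\dot\lambda_j/\lambda_j$. In particular, $R(G_w,\dot G_w)=0$ for every nonempty $w$.

Consider the algebraic group of expressions $A+\iota B$, where $A\in GL_n(\mathbb C)$ and $\iota$ is a central symbol with $\iota^2=0$. By the product rule, the elements $G_w+\iota\dot G_w$ form a semigroup. Let $\mathcal G$ be its Zariski closure, with Lie algebra $\mathfrak g$. Then $R$ vanishes on $\mathcal G$.

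*Step 2: the map $A+\iota B\mapsto A$ sends $\mathfrak g$ onto $\mathfrak{gl}_n$.* The image of $\mathcal G$ contains

$$Q=G_{(1,1)}^{-1}G_{(1,2)}=\operatorname{diag}(r_x).$$

By property 3, it contains the whole diagonal torus. Its Lie algebra thus contains the diagonal matrices. By taking brackets with them, it contains the matrix unit $E_{ij}$ as soon as one of its elements has a nonzero $(i,j)$ entry. Now it contains $G_aE_{kk}G_a^{-1}$, whose $(i,j)$ entry is $G_a(i,k)G_a^{-1}(k,j)$. Since $G_a$ is positive, this entry is nonzero for some $k$.

*Step 3: the variation is a conjugation and a rescaling.* By Step 2, $\{B:\iota B\in\mathfrak g\}$ is an ideal of $\mathfrak{gl}_n$. Suppose it contains $\mathfrak{sl}_n$. Then $(Q+\iota\dot Q)(I+\iota B)\in\mathcal G$ for every traceless diagonal $B$. For this element the roots $r_x$ are distinct, and their logarithmic derivatives are $\dot r_x/r_x+B_{xx}$. These can be made distinct, which contradicts $R=0$. So the ideal consists of scalars.

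We can therefore define $\partial A$ to be the traceless part of any $B$ with $A+\iota B\in\mathfrak g$. This linear map satisfies

$$\partial[A,A']=[\partial A,A']+[A,\partial A'].$$

Taking $A'=I$ shows that $\partial I=0$. Hence $\partial A=[Z,A]$ for some matrix $Z$.

Conjugation by $I-\iota Z$ sends $A+\iota B$ to $A+\iota(B-[Z,A])$. After this conjugation, every element of the Lie algebra has the form $A+\iota sI$. A group element $G+\iota B$ conjugates it to

$$A'+\iota\big(sI+[BG^{-1},A']\big),\qquad A'=GAG^{-1}.$$

The commutator is then both scalar and traceless, so it vanishes for all $A'$. Thus $BG^{-1}$ is scalar. Undoing the conjugation gives scalars $s_a$ with

$$\dot G_a=s_aG_a+[Z,G_a]\quad\text{for every letter }a.\tag{4}$$

*Step 4: the stochastic constraints.* Apply (4) to $Q_y=G_{(1,1)}^{-1}G_{(1,y)}=D_1^{-1}D_y$. This gives $\dot Q_y=t_yQ_y+[Z,Q_y]$ for scalars $t_y$. Both $Q_2$ and $\dot Q_2$ are diagonal, and $Q_2$ has distinct entries, so $Z$ is diagonal. Consequently

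$$D_y^{-1}\dot D_y=E+t_yI,\qquad E:=D_1^{-1}\dot D_1 .$$

For $a=(u,1)$, equation (4) becomes

$$\dot T_u=s_{(u,1)}T_u+ZT_u-T_u(Z+E).$$

Since $\dot T_u\mathbf 1=0$, we obtain

$$T_u(Z+E)\mathbf 1=Z\mathbf 1+s_{(u,1)}\mathbf 1 .$$

Subtract these equations for $u=1,2$. Property 4 shows that $Z+E$ is scalar. The same equation then shows that $Z$ is scalar, and hence so is $E$.

Thus $\dot T_u$ is a multiple of $T_u$ with zero row sums, so $\dot T_u=0$. Also $\dot O(y|x)=t'_yO(y|x)$ for a real vector $t'$, and the row sums give $Ot'=0$. By property 2, these vectors form a space of dimension $\max(|\mathbb Y|-n,0)=p-q$. ∎

*Proof of the lower bound in Theorem 2.* Choose words $w_1,\dots,w_q$ whose ratios $\varrho_i:=\varrho_{w_i}$ have independent differentials at $\vartheta_0$. Let $\Theta_0\subset\mathcal M_\rho$ be a compact neighborhood of $\vartheta_0$ on which property 1 holds. The image of $\Theta_0$ under $(\varrho_1,\dots,\varrho_q)$ contains a cube in $(0,1)^q$ of some side $s>0$.

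Let $g(x)=x/(2n)$, fix the uniform prior $\mu$, and put $F_\vartheta(h)=b^\mu(h)g$. By Lemma 1, an $\epsilon$-universal space $\mathcal V$ contains a function $f_\vartheta$ within $\epsilon$ of $F_\vartheta$, for each $\vartheta\in\Theta_0$.

*Step 1: producing monomials.* Let $a=(1,1)$ and $a'=(1,2)$. For integers $K\ge k\ge1$ and $\mathbf k\in\{0,\dots,k\}^q$, set

$$W=w_1^{K+k_1}\cdots w_q^{K+k_q}.$$

Let $h_{\mathbf k}$ and $h'_{\mathbf k}$ be any windows that end in $a^KaW$ and $a^Ka'W$. We check at the end that these words fit in the window.

Let $\nu,\nu'$ be the posteriors just after the block $a^K$ in the two windows, and put $\xi=\nu G_a$ and $\xi'=\nu'G_{a'}$. The Cauchy–Binet formula gives

$$F_\vartheta(h'_{\mathbf k})-F_\vartheta(h_{\mathbf k})=\frac{(\xi\wedge\xi')\,\Lambda^2G_W\,(\mathbf 1\wedge g)}{(\xi G_W\mathbf 1)(\xi'G_W\mathbf 1)},\tag{5}$$

where $v\wedge v'$ has entries $v_xv'_{x'}-v_{x'}v'_x$ for $x<x'$.

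The vector $\mathbf 1\wedge g$ is positive. By Proposition 1, both $\nu$ and $\nu'$ are within $O(\rho^K)$ of the normalized left Perron vector $\nu_*$ of $G_a$. With $\xi_*=\nu_*G_a$, the entries of $\xi\wedge\xi'$ are thus within $O(\rho^K)$ of the positive numbers $\xi_*(x)\xi_*(x')(r_{x'}-r_x)$.

For a positive matrix with Perron root $\lambda$, its $j$th power equals $\lambda^j$ times a fixed positive matrix, up to an entrywise relative error $O(\tau^j)$ with $\tau<1$. This is uniform on compact sets of positive matrices. Apply it to each $G_{w_i}$ and each $\Lambda^2G_{w_i}$, taking $\tau\ge\rho$. All factors in (5) are positive for large $K$, so there is no cancellation, and

$$F_\vartheta(h'_{\mathbf k})-F_\vartheta(h_{\mathbf k})=A(\vartheta)\prod_{i=1}^q\varrho_i(\vartheta)^{K+k_i}\,\big(1+O(\tau^K)\big).\tag{6}$$

Here $A$ is positive and continuous on $\Theta_0$, and does not depend on $K$, $\mathbf k$ or $N$. The error is uniform in $\vartheta$, in $\mathbf k$ and in the earlier parts of the windows.

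*Step 2: a Vandermonde matrix.* Choose models $\vartheta_{\mathbf j}\in\Theta_0$, for $\mathbf j\in\{0,\dots,k\}^q$, whose ratio vectors form the grid of spacing $s/k$ in the cube. The matrix

$$\mathsf V(\mathbf j,\mathbf k)=\prod_i\varrho_i(\vartheta_{\mathbf j})^{k_i}$$

is a tensor product of $q$ Vandermonde matrices. The entries of their inverses are coefficients of Lagrange polynomials, and are bounded in modulus by

$$\max_j\frac{2^k}{(s/k)^k\,j!\,(k-j)!}\le(4e/s)^k .$$

Hence there is $C_1$ such that every matrix entrywise within $e^{-C_1k}$ of $\mathsf V$ is invertible.

*Step 3: comparing ranks.* The matrix with entries

$$\frac{f_{\vartheta_{\mathbf j}}(h'_{\mathbf k})-f_{\vartheta_{\mathbf j}}(h_{\mathbf k})}{A(\vartheta_{\mathbf j})\prod_i\varrho_i(\vartheta_{\mathbf j})^K}$$

has rank at most $\dim\mathcal V$. By (6), it differs from $\mathsf V$ entrywise by at most

$$C\tau^K+\epsilon\,e^{C_2K}.\tag{7}$$

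Take $K=C_3k$, with an integer $C_3$ so large that the first term is at most $e^{-C_1k}/2$. Then take $k=\lfloor\min(N,\ell)/C_4\rfloor$. For large $C_4$ and $k\ge1$, the second term is also at most $e^{-C_1k}/2$, and the word length $K+1+q(K+k)$ is at most $N$. The matrix is then invertible, so

$$\dim\mathcal V\ge(k+1)^q\ge C^{-1}\min(N,\ell)^q.\tag{8}$$

If $k=0$, (8) still holds, since the cost $c\equiv1$ forces $\dim\mathcal V\ge1$. Finally, $N\ge N_0$ gives $\min(N,\ell)\ge\ell/C$. ∎

Since $\mathcal M_\rho\subset\mathcal M_{\rm all}$, (8) shows that the exponent in Theorem 1 cannot be reduced below $q$. We do not claim that $P^2+3P$ is optimal.

### D. Error of the learned value

Let $\mathbf\Phi$ be a basis of the space constructed in Theorem 2. We run the iteration studied in [1]:

$$\theta_{t+1}=\theta_t+\alpha_t\mathbf\Phi(H_t)\big[c(X_t,U_t)+\beta\theta_t^\intercal\mathbf\Phi(H_{t+1})-\theta_t^\intercal\mathbf\Phi(H_t)\big].\tag{9}$$

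The learning rates are deterministic, positive and nonincreasing, with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$.

**Assumption 2.** *The policy gives positive probability to every action at every window.*

Under Assumptions 1 and 2, the finite Markov chain $(H_t,X_t,U_t)$ is irreducible and aperiodic. Expectations below refer to its two-sided stationary version. Let $J_t$ be the expected discounted cost from time $t$ given the *entire* observed past. Thus $J_t=J_\beta(\mu_{t-N},H_t,\gamma)$, where $\mu_{t-N}$ is the true predictor.

**Theorem 3.** *Let Assumption 2 hold and let $N\ge N_0$.*

*(i) For every model in $\mathcal M_\rho$ and every cost, (9) converges almost surely to a vector $\theta^*$ with*
$$\big\|J_0-\theta^{*\intercal}\mathbf\Phi(H_0)\big\|_2\le\frac{\epsilon}{\sqrt{1-\beta^2}} .$$

*(ii) Fix a policy of memory $M$ and a number $B$, and let $N\le B\ell$. Suppose a space $\mathcal V$ contains, for every model in $\mathcal M_\rho$ and every cost, a function $f$ with $\|J_0-f(H_0)\|_2\le\epsilon$. Then $\dim\mathcal V\ge\ell^q/C(B,\gamma)$.*

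For a fixed policy and windows of logarithmic length, the order $\ell^q$ is thus also optimal in mean square, whatever method is used to learn the weights.

*Proof.* (i) By [17, Theorem 1], TD(0) on a finite irreducible aperiodic chain, with linearly independent features and these learning rates, converges almost surely to the zero of its stationary mean update. Apply this to $(H_t,X_t,U_t)$, and put $e_t=J_t-\theta^{*\intercal}\mathbf\Phi(H_t)$.

The variable $J_0-c(X_0,U_0)-\beta J_1$ has conditional mean zero given the observed past at time $0$. Hence $E[\mathbf\Phi(H_0)(e_0-\beta e_1)]=0$. If $\Pi$ is the orthogonal projection onto the span of the components of $\mathbf\Phi(H_0)$, this says that $\Pi e_0=\beta\Pi e_1$.

One function in the span approximates the value for all priors, so $\|J_0-\Pi J_0\|_2\le\epsilon$. The usual Pythagorean argument and stationarity give

$$\|e_0\|_2^2=\|J_0-\Pi J_0\|_2^2+\beta^2\|\Pi e_1\|_2^2\le\epsilon^2+\beta^2\|e_0\|_2^2 .$$

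(ii) We use the notation of Section III-C. Let $\pi_\vartheta$ be the stationary law of the window. Since $N\ge N_0$, there are $f_\vartheta\in\mathcal V$ with $\|F_\vartheta-f_\vartheta\|_{L_2(\pi_\vartheta)}\le2\epsilon$. We first pass to a measure that does not depend on $\vartheta$.

Let $\Gamma(h)$ be the product of the policy probabilities of all but the first $M$ actions in $h$. It is determined by $h$. The first $M$ probabilities lie in $[\gamma_{\min},1]$, and each state has stationary probability in $[\delta,1]$. Therefore

$$\delta\gamma_{\min}^M\le\frac{\pi_\vartheta(h)}{\Gamma(h)\,\mathbf 1^\intercal D_{y_0}G_{a_1}\cdots G_{a_N}\mathbf 1}\le1 .$$

Shrink $\Theta_0$ so that all model entries are within a factor $e^{1/(3B)}$ of those of $\vartheta_0$. Each path weight has $2N+1\le3B\ell$ factors, so $\pi_{\vartheta_0}\le C\epsilon^{-1}\pi_\vartheta$. It follows that

$$\|F_\vartheta-f_\vartheta\|_{L_2(\pi_{\vartheta_0})}\le C\sqrt\epsilon .$$

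Now replace evaluation at $h_{\mathbf k}$ and $h'_{\mathbf k}$ by conditional expectation under $\pi_{\vartheta_0}$, given that the window ends in $a^KaW$ or in $a^Ka'W$. Formula (6) remains valid, because it is uniform in the earlier letters. Each conditioning event has probability at least $e^{-CK}$. By the Cauchy–Schwarz inequality, (7) holds with $\sqrt\epsilon$ in place of $\epsilon$ and a larger $C_2$. The rest of the argument is unchanged. ∎

## IV. Optimal Q-Values and Discretization

Let $Q^*(b,u)$ be the optimal Q-value at belief $b$. We define universal spaces of functions of $(h,u)$ as before, with target $Q^*(b^\mu(h),u)$. The size needed is again polynomial in the window length.

**Proposition 2.** *A space of dimension at most $C(N+\ell)^{P^2+P}\epsilon^{-2P}$ is $\epsilon$-universal for the optimal Q-values of all models.*

*Proof.* In (3), replace the spacing $1/4$ by $1/\lceil1/\epsilon\rceil$, keeping the range $[-L,L]$. There are now at most $C(N+\ell)^{P^2+P}\epsilon^{-P}$ cells, and $|\Delta_i|\le\epsilon$ for the kept paths. Throughout a cell, $b(h)$ is therefore within $C\epsilon$ of the posterior $b^0(h)$ at $\omega^0$, for all $h$. The remaining parameters are handled by limits, as in Theorem 1.

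The function $Q^*(b,u)$ is an infimum of policy values. By Lemma 3, it is Lipschitz in $(b,\vartheta,c)$ with constant $C$. Take an $\epsilon$-net of the pairs $(\vartheta,c)$, of size at most $C\epsilon^{-(p+n|\mathbb U|)}\le C\epsilon^{-P}$. The functions $Q^*_{\vartheta,c}(b^0(h),u)$, over all cells and net points, give accuracy $C\epsilon$. Rescaling $\epsilon$ completes the proof. ∎

This is a statement about representation, and Q-learning need not converge with this basis. Convergence without a covariance condition is obtained in [1], [5] for bases of indicator functions. We now determine how large such bases must be.

### A. The size of discretization-based bases

Let $d^{\rm ind}_N(\epsilon;\mathcal M,\gamma)$ be the least number of cells in a partition of $\mathbb H_N$ whose indicators span an $\epsilon$-universal space. The cells may be arbitrary sets.

**Theorem 4.**

*(i) If $n\ge3$, then $d^{\rm ind}_N(1/3;\mathcal M_{\rm all},\gamma)\ge2^{\lfloor\sqrt N\rfloor}$ for every policy.*

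*(ii) For a fixed finite-memory policy, as $\epsilon\to0$ and uniformly in $N\ge N_0$,*
$$d^{\rm ind}_N(\epsilon;\mathcal M_\rho,\gamma)=\epsilon^{-\kappa+o(1)},\qquad\kappa=\frac{\log(|\mathbb Y||\mathbb U|)}{\log(1/\rho)} .$$

*Both lower bounds also hold for partitions of $\mathbb H_N\times\mathbb U$ that are universal for optimal Q-values.*

*Proof.* Two windows cannot share a cell if, in some model, their values differ by more than $2\epsilon$. We use only the costs of Lemma 1. For these costs $Q^*(b,u)=bg$, so the last assertion follows from the same arguments by fixing $u$.

(i) Use three states $0,+,-$, and start at $0$. From state $0$ the chain stays with probability $1/2$. Otherwise it moves to $+$ under action $1$ and to $-$ under the other actions. The states $\pm$ are absorbing and have the same observation law. Any further states are never visited. Put $g(\pm)=\pm1/2$ and $g=0$ elsewhere.

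Let $k=\lfloor\sqrt N\rfloor$. Consider the windows with $y_0=1$ and

$$y_1\cdots y_N=1^j\,2\,1^{k-1}\,2\,1^{k-2}\,2\cdots1^1\,2,$$

where $j\ge1$ fills the length. Choose the action before each of the $k$ symbols $2$ freely in $\{1,2\}$, and set all other actions to $1$. This gives $2^k$ windows.

For $l\in\{1,\dots,k\}$ and large $A$, choose observation laws on $\{1,2\}$ with

$$\frac{O(1|0)}{O(1|\pm)}=2A,\qquad\frac{O(2|0)}{O(2|\pm)}=2A^{-(l-1/2)} .$$

Such laws exist because the first ratio is above $1$ and the second is below $1$. The path whose last visit to $0$ is at time $t$ has weight proportional to $A^{S_t}$, up to a factor $2$, where

$$S_t=\#\{1\le i\le t:y_i=1\}-(l-\tfrac12)\,\#\{1\le i\le t:y_i=2\}.$$

The local maxima of $S_t$ occur just before the symbols $2$. The increment from the $i$th local maximum to the next is $k-i-l+\frac12$. So the unique global maximum occurs just before the $(k-l+1)$th symbol $2$.

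As $A\to\infty$, the posterior concentrates on the sign selected by the action at that position. Any two of the $2^k$ windows differ at one of these positions, so in some model their values differ by more than $2/3$.

(ii) For the upper bound, partition the windows by their last $N_0$ letters. Once $N_0$ exceeds the memory of the policy, the values in each cell differ by at most $\epsilon/2$. The number of cells is at most $C\epsilon^{-\kappa}$.

For the lower bound, fix $0<\eta<\rho/3$ and a surjection $\sigma:\mathbb X\to\{\pm1\}$. Let $n_\pm$ be the sizes of the two groups. Take $g=\sigma/2$ and a prior under which $\sigma$ has mean zero. Consider the models

$$\mathcal T(x'|x,u)=\frac{1+\sigma(x')\big(r\sigma(x)+s\zeta(u)\big)}{2n_{\sigma(x')}},\qquad O(y|x)=\frac{1+s\sigma(x)\xi(y)}{|\mathbb Y|}.$$

Here $|\zeta|,|\xi|\le1$, $\sum_y\xi(y)=0$, $r\in I:=[\rho-2\eta,\rho-\eta]$ and $0<s\le\eta$. These models lie in $\mathcal M_\rho$.

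The posterior mean of $\sigma$ starts at $z_0=s\xi(y_0)$. After the letter $a_j=(u,y)$ it is

$$z_j=\psi\big(rz_{j-1}+s\zeta(u),\,s\xi(y)\big),\qquad\psi(v,v')=\frac{v+v'}{1+vv'} .$$

Since $|\psi(v,v')|\le|v|+|v'|$, we have $|z_j|\le2s/(1-\rho)$. On this range $\psi=v+v'+O(s^3)$ and $\partial_v\psi=1+O(s^2)$.

Suppose two windows differ within their last $k$ letters. Let $j$ be the last position at which they differ, with letters $(u,y)\ne(u',y')$. If $u\ne u'$, take $\zeta=\mathbb 1_u$ and $\xi=0$. Otherwise take $\zeta=0$ and $\xi=\mathbb 1_y-\mathbb 1_{y'}$. Unrolling the recursion gives, uniformly over the windows,

$$z_j-z'_j=s\sum_{i\ge0}\varphi_ir^i+O(s^3),\qquad|\varphi_0|\ge1,\quad|\varphi_i|\le2 .$$

The power series with these coefficient bounds form a compact subset of $C(I)$, and none of them vanishes identically on $I$. Each therefore has modulus at least some $c_\eta>0$ at some $r\in I$. Choose that $r$, and choose $s$ small, depending on $\eta$ but not on the windows. Then $|z_j-z'_j|\ge sc_\eta/2$.

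Each later letter multiplies the difference by at least $r(1-O(s^2))\ge\rho-3\eta$. The two values thus differ by at least $c'_\eta(\rho-3\eta)^k$, where $c'_\eta\in(0,1]$.

For the largest $k$ such that this exceeds $2\epsilon$, we have $k\le N_0\le N$, and at least $(|\mathbb Y||\mathbb U|)^k$ cells are needed. Letting $\epsilon\to0$ and then $\eta\to0$ gives the exponent $\kappa$. ∎
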